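# Goodness-of-fit testing in quantum homodyne tomography with optimally chosen measurements

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to one logarithm, how many light pulses are needed to test whether a source emits a prescribed quantum state when the statistician controls the homodyne detector. For states in a $d$-dimensional truncation of the Fock space and separation $\varepsilon$ in trace norm, the answer is $d^{7/4}/\varepsilon^2$. It is attained by a sequential test which holds each phase fixed over many pulses. The lower bound also covers adaptively chosen joint Gaussian measurements on batches of any size, with arbitrary interferometers and squeezing. Gaussian measurements are therefore polynomially weaker for this task than general measurements of single pulses, which need $d^{3/2}/\varepsilon^2$. A detection efficiency $\eta\ge 1/2$ multiplies the cost by $e^{\Theta((1-\eta)N)}$, where $N$ is the photon cut-off. For ideal homodyne detection with optimal phases, we also find the exact minimax rate over the classes $\mathcal R(B,r,L)$.

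**AMS subject classifications:** Primary 62G10, 62L05; secondary 81P50, 81V80.

**Keywords and phrases:** Gaussian measurement, Goodness-of-fit test, Minimax rates, Quantum homodyne tomography, Sequential design, State certification.

Meziani [19] asked how to check, from homodyne data, that a light source produces the intended state. In her model, as is customary in the statistical theory of quantum homodyne tomography (QHT), every pulse receives a new uniformly distributed phase. An experimenter has more freedom. She can choose the phases in view of earlier outcomes, squeeze the light, or make many pulses interfere before detection. This paper finds the cost of the test when that freedom is used optimally. Section 1 gives the physical background. Section 2 states the problem and reviews earlier work. The procedure and the results are in Section 3, and the proofs are in Section 4.

## 1. Physical background

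### 1.1. States and Wigner functions

The number $m\ge1$ of modes is fixed. Positive constants $c,C$ depend only on $m$ unless otherwise stated, and may change from line to line.

A state is a positive operator of trace one on $\mathbb L_2(\mathbb R^m)$. The quadratures $\mathbf R=(\mathbf Q_1,\mathbf P_1,\dots,\mathbf Q_m,\mathbf P_m)$ satisfy $[\mathbf R_j,\mathbf R_l]=iJ_{jl}$. In any even dimension, $J$ denotes the block diagonal matrix with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$.

The Wigner function $W_\Delta$ of a trace class operator $\Delta$ has Fourier transform $\widetilde W_\Delta(\xi)=\mathrm{Tr}(\Delta e^{i\xi\cdot\mathbf R})$. Writing $\|\cdot\|_1$ for the trace norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm, we have

$$|\widetilde W_\Delta|\le\|\Delta\|_1,\qquad \int|\widetilde W_\Delta|^2=(2\pi)^m\|\Delta\|_2^2. \tag{1}$$

Let $\Pi$ project on the Fock states with fewer than $N$ photons in each mode. Its rank is $d=N^m$. We denote by $\mathcal S_N$ the set of states with $\rho=\Pi\rho\Pi$. Throughout, $N$ exceeds a large constant depending on $m$.

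### 1.2. Homodyne and Gaussian measurements

Let $\eta\in[1/2,1]$ be the known detection efficiency and put $\gamma=(1-\eta)/(4\eta)$. Homodyne detection at the phase $\phi\in[0,\pi)^m$ measures $\cos(\phi_j)\mathbf Q_j+\sin(\phi_j)\mathbf P_j$ in each mode. The ideal outcome $X$ has density $p_\rho(\cdot|\phi)$. One records $Y=\sqrt\eta X+\sqrt{(1-\eta)/2}\,\zeta$, with $\zeta$ an independent standard Gaussian vector. Thus

$$E_\rho\, e^{it\cdot Y/\sqrt\eta}=\widetilde W_\rho(\xi(t,\phi))\,e^{-\gamma|t|^2},\qquad \xi(t,\phi)=(t_j\cos\phi_j,\,t_j\sin\phi_j)_{j\le m}. \tag{2}$$

A *Gaussian measurement* of $k$ pulses adds auxiliary modes in a Gaussian state and measures commuting linear combinations of all the quadratures. This describes any arrangement of beam splitters, squeezers, and homodyne or heterodyne detectors. The loss $1-\eta$ acts on each pulse beforehand. Up to a known shift, the outcome satisfies

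$$E_\rho\, e^{it\cdot Y}=\widetilde W_{\rho^{\otimes k}}(\sqrt\eta A^\top t)\exp\Big(-\tfrac{1-\eta}4|A^\top t|^2-\tfrac12t^\top\Gamma t\Big),\qquad 2\Gamma\ge\pm iAJA^\top . \tag{3}$$

Here $A$ is a real matrix with $2mk$ columns and $\Gamma$ is real symmetric. The inequality is the uncertainty relation for the auxiliary modes. Homodyne detection is a special case with $k=1$ and $\Gamma=0$.

### 1.3. Examples of quantum states

The vacuum $|0\rangle$ has as Wigner function the density $W_0$ of $\mathcal N(0,I/2)$. For $a\in\mathbb R^{2m}$, the coherent state $|a\rangle=e^{ia\cdot\mathbf R}|0\rangle$ has a translate of $W_0$ as Wigner function. Its total photon number is Poisson with mean $|a|^2/2$, and $|\langle a|b\rangle|=e^{-|a-b|^2/4}$.

We shall use the interference term of a Schrödinger cat state, corrected to have trace zero:

$$V_a=\tfrac12\big(|a\rangle\langle-a|+|-a\rangle\langle a|\big)-e^{-|a|^2}|0\rangle\langle0|.$$

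The identity $e^{ia\cdot\mathbf R}e^{i\xi\cdot\mathbf R}e^{ia\cdot\mathbf R}=e^{i(\xi+2a)\cdot\mathbf R}$ gives

$$W_{V_a}=W_0h_a,\qquad h_a(z)=\cos(2a\cdot z)-e^{-|a|^2},\qquad\int W_0h_a=0. \tag{4}$$

## 2. Problem formulation

### 2.1. Statistical model

The statistician has a budget of $n$ independent pulses in an unknown state $\rho$, and may randomize.

- A *homodyne procedure* measures the pulses one at a time according to (2). Each phase may depend on all previous outcomes.
- A *Gaussian procedure* repeatedly takes a batch of unused pulses and applies a measurement (3) to it. The size of the batch and the measurement may depend on all previous outcomes. One batch may contain all $n$ pulses.

Every homodyne procedure is a Gaussian procedure.

### 2.2. Statistical tests

Given a state $\tau$, a class $\mathcal C$ of states and $p\in\{1,2\}$, we test

$$H_0:\ \rho=\tau\qquad\text{against}\qquad H_1:\ \rho\in\mathcal C,\ \ \|\rho-\tau\|_p\ge\varepsilon .$$

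The *risk* of a procedure with decision $\Omega_n\in\{0,1\}$ is $P_\tau[\Omega_n=1]+\sup_{\rho\in H_1}P_\rho[\Omega_n=0]$.

**Definition 1.** *For $\mathcal C=\mathcal S_N$, let $n_p^{\rm hom}(\tau,\varepsilon)$ be the smallest budget for which a homodyne procedure has risk at most $1/3$. Define $n_p^{\rm G}(\tau,\varepsilon)$ in the same way for Gaussian procedures.*

### 2.3. Outline of results

Estimation in noisy QHT with independent uniform phases was studied in [7, 4]. For the same sampling scheme, [19] constructs a test in $\|\cdot\|_2$ over the one-mode classes

$$\mathcal R(B,r,L)=\{\rho:\ |\rho_{j,k}|\le L\exp(-B(j+k)^{r/2})\},\qquad B>0,\ 0<r\le2,$$

where the entries are taken in the Fock basis $(\psi_j)$. For $\eta=1$ its squared rate is $n^{-1/2}(\log n)^{17/(6r)}$, and no lower bound is given. Later work on optical certification, such as [2, 8, 13], concentrates on pure targets and on fidelity.

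When all measurements are allowed, testing a $d$-dimensional state in trace norm is well understood. The first three rows below give the known worst-case costs; see [21] for joint measurements on boundedly many copies. The last two rows are proved here.

| Measurements | Number of copies |
|---|---|
| Arbitrary joint measurements [20, 5] | $d/\varepsilon^2$ |
| Arbitrary adaptive single-copy measurements [6, 12, 11] | $d^{3/2}/\varepsilon^2$ |
| Deterministic non-adaptive single-copy measurements [17] | $d^2/\varepsilon^2$ |
| Homodyne procedures, $\eta=1$ | at most $Cd^{7/4}\log d/\varepsilon^2$ |
| Gaussian procedures | at least $c\,d^{7/4}/\varepsilon^2$ |

In the first three settings the maximally mixed state is a hardest target. In ours it is not. Homodyne detection tests it almost as well as any single-copy measurement, and a hardest target is a truncated mixture of coherent states.

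The closest lower bounds for joint Gaussian measurements are those of [10], for learning Gaussian states; see also [3]. They replace the measurement by samples from the Wigner function, following [18]. For our problem that method cannot give more than $d^{3/2}/\varepsilon^2$ (Remark 2). We keep track of what the uncertainty relation hides about these samples, and we control adaptivity by a supermartingale.

Several ingredients are classical. The test statistic is a kernel U-statistic [15], with a variance bound in the style of [9]. The allocation of pulses to scales is Levin's work investment strategy [14]. Priors with random signs are standard in minimax testing [16]. Controlling an adaptive test through a posterior mean, as we do for Proposition 5, is an idea from [1].

## 3. Testing procedure and results

### 3.1. The statistic $M_\ell$ and its properties

Let $g_N$ be the density of $\mathcal N(0,NI_m)$. Regard the complex space $\mathbb L_2(g_N)$ as a real Hilbert space and put $e_y(t)=e^{it\cdot y/\sqrt\eta}$. Then

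$$\langle e_y,e_{y'}\rangle=e^{-N|y-y'|^2/(2\eta)}\in[0,1]. \tag{5}$$

Fix a phase $\phi$, and let $\mu_\rho=E_\rho\, e_Y$ and $v(\phi)=\|\mu_\tau\|$. From a block of $\ell$ pulses, all measured at this phase, compute

$$M_\ell=\frac1{\ell(\ell-1)}\sum_{i\ne j}\langle e_{Y_i}-\mu_\tau,\ e_{Y_j}-\mu_\tau\rangle .$$

By (2), its mean is $\|\mu_\rho-\mu_\tau\|^2=D_{\rho-\tau}(\phi)$, where

$$D_\Delta(\phi)=\int|\widetilde W_\Delta(\xi(t,\phi))|^2e^{-2\gamma|t|^2}g_N(t)\,dt .$$

A bar denotes the average over $\phi\in[0,\pi)^m$. Let $b(\tau)$ be the average over $\phi$ of $\|p_\tau(\cdot|\phi)\|_{\mathbb L_2}$.

**Proposition 1.** *There are constants $c_1,C_1$ such that every self-adjoint $\Delta=\Pi\Delta\Pi$ satisfies*

$$\bar D_\Delta\ge c_1e^{-C_1\gamma N}\|\Delta\|_2^2/d,\qquad \sup_\phi D_\Delta(\phi)\le4^md\,\bar D_\Delta .$$

*Every state $\tau$ satisfies $\bar v\le Cd^{-1/4}b(\tau)$ and $b(\tau)\le C$. Moreover $b(\Pi/d)\le Cd^{-1/4}$.*

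For $\nu>0$, a *block of level $\nu$* has length $\ell=\lceil1000(1+v(\phi)/\nu+\nu^{-1/2})\rceil$. It *raises an alarm* if $M_\ell>\nu/2$.

**Proposition 2.** *The probability of an alarm is at most $1/50$ if $\rho=\tau$, and at least $49/50$ if $D_{\rho-\tau}(\phi)\ge\nu$.*

### 3.2. Testing procedure

For a separation $\varepsilon$ in $\|\cdot\|_2$, put

$$\nu_0=c_1e^{-C_1\gamma N}\varepsilon^2/(4d),\qquad\nu_j=2^j\nu_0,\qquad j^*=\lceil\log_2(4^{m+1}d)\rceil .$$

1. For each $j=0,\dots,j^*$, draw $3\cdot2^j$ independent uniform phases.
2. Take these phases in turn. At a phase drawn for index $j$, measure fresh blocks of level $\nu_j$ until the blocks without an alarm outnumber those with one.
3. Set $\Omega_n=0$ if this schedule is completed with at most $n$ pulses. Set $\Omega_n=1$ if the pulses run out first.

### 3.3. Least favourable states

Fix a positive integer $g$ with $\sum_{a\in g\mathbb Z^{2m}\setminus\{0\}}e^{-|a|^2/4}\le1/2$. Let $\Lambda$ be the set of $a\in g\mathbb Z^{2m}$ with positive first coordinate and $\sqrt N/4\le|a|\le\sqrt N/2$. Then $cd\le|\Lambda|\le Cd$.

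For $0<s|\Lambda|\le w\le1/4$ and $\theta\in\{-1,0,1\}^\Lambda$, define

$$\tau_w=(1-w)|0\rangle\langle0|+\frac w{2|\Lambda|}\sum_{a\in\pm\Lambda}|a\rangle\langle a|,\qquad\rho_\theta=\tau_w+(1-w)s\sum_{a\in\Lambda}\theta_aV_a. \tag{6}$$

Let $|\theta|$ be the number of non-zero entries of $\theta$. The perturbation can have rank of order $d$. By (4), however, its Wigner function is concentrated near the origin, where the vacuum component masks it.

**Proposition 3.** *Each $\rho_\theta$ is a state, and $\|\rho_\theta-\tau_w\|_p\ge s|\theta|^{1/p}/8$ for $p=1,2$. Its truncation $\rho_\theta^N=\Pi\rho_\theta\Pi/\mathrm{Tr}(\Pi\rho_\theta)$ satisfies $\|\rho_\theta^N-\rho_\theta\|_1\le3e^{-N/2}$.*

**Proposition 4.** *If $n\le c\,e^{\gamma N/32}s^{-2}d^{-1/4}$, every Gaussian procedure for testing $\tau_w$ against $\{\rho_\theta:\theta\in\{-1,1\}^\Lambda\}$ has risk at least $1/2$.*

**Proposition 5.** *Let $m=1$, $\eta=1$ and $0<\delta\le w/N$. Consider testing $\tau_w$ against all states (6), with any admissible $s$ and $\theta$, for which $\|\rho_\theta-\tau_w\|_2\ge\delta$. A homodyne procedure with risk at most $2/5$ needs $n\ge cN^{3/4}\log N/\delta^2$.*

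### 3.4. Main results

**Theorem 1.** *For every $\tau\in\mathcal S_N$ and $0<\varepsilon\le1$,*

$$n_2^{\rm hom}(\tau,\varepsilon)\le Ce^{C\gamma N}\Big(b(\tau)\frac{d^{3/4}\log d}{\varepsilon^2}+\frac d\varepsilon\Big),$$

$$n_1^{\rm hom}(\tau,\varepsilon)\le Ce^{C\gamma N}\Big(b(\tau)\frac{d^{7/4}\log d}{\varepsilon^2}+\frac{d^{3/2}}\varepsilon\Big).$$

**Theorem 2.** *There is a state $\tau\in\mathcal S_N$, depending only on $N$ and $m$, such that*

$$n_1^{\rm G}(\tau,\varepsilon)\ge c\,e^{\gamma N/32}\,\frac{d^{7/4}}{\varepsilon^2}\qquad\text{for }e^{-N/10}\le\varepsilon\le c,$$

$$n_2^{\rm G}(\tau,\varepsilon)\ge c\,e^{\gamma N/32}\,\frac{d^{3/4}}{\varepsilon^2}\qquad\text{for }e^{-N/10}\le\varepsilon\le cd^{-1/2}.$$

Since $b(\tau)\le C$, the two theorems give, for $e^{-N/10}\le\varepsilon\le c$,

$$c\,e^{c\gamma N}\frac{d^{7/4}}{\varepsilon^2}\ \le\ \max_{\tau\in\mathcal S_N}n_1^{\rm G}(\tau,\varepsilon)\ \le\ \max_{\tau\in\mathcal S_N}n_1^{\rm hom}(\tau,\varepsilon)\ \le\ Ce^{C\gamma N}\frac{d^{7/4}\log d}{\varepsilon^2}.$$

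When $1-\eta=O(1/N)$, homodyne detection is thus minimax among Gaussian procedures up to a factor $\log d$. For fixed $\varepsilon$, the worst-case cost is polynomial in $N$ exactly when $1-\eta=O(\log N/N)$. For the maximally mixed state and $\eta=1$, Theorem 1 gives $Cd^{3/2}\log d/\varepsilon^2$. This matches, up to the logarithm, the lower bound of [11] for all adaptive single-copy measurements.

In the norm used in [19], the logarithm cannot be removed for homodyne procedures.

**Theorem 3.** *Let $m=1$ and $\eta=1$.*

1. *For $e^{-N/10}\le\varepsilon\le1/(8N)$, the quantity $\max_{\tau\in\mathcal S_N}n_2^{\rm hom}(\tau,\varepsilon)$ is of exact order $N^{3/4}\log N/\varepsilon^2$.*
2. *Let $\mathcal C=\mathcal R(B,r,L)$ with $L\ge1$, let $p=2$, and put*
$$\varphi_n^2=\frac{(\log n)^{3/(2r)}\log\log n}{n}.$$
*There are positive constants $\mathcal C_*,\mathcal C^*$, depending on $B,r,L$, with the following properties for large $n$. For every $\tau\in\mathcal C$, some homodyne procedure has risk at most $1/3$ at separation $\mathcal C^*\varphi_n$. For some $\tau\in\mathcal C$, every homodyne procedure has risk above $1/3$ at separation $\mathcal C_*\varphi_n$.*

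**Remark 1.** The customary sampling scheme is strictly suboptimal. Let $m=1$ and $\eta=1$, and give each pulse an independent uniform phase. The target of Theorem 2 then needs $cN^2/\varepsilon^2$ pulses in trace norm, in agreement with [17]. The squared minimax rate over $\mathcal R(B,r,L)$ is then at least of order $(\log n)^{2/r}/n$.

**Remark 2.** Theorem 2 does not cover schemes that measure a system partially, store the remainder in a quantum memory, and adapt its later measurement. For such schemes made of Gaussian operations, our proof gives only the lower bound $cd^{3/2}/\varepsilon^2$, by simulation from Wigner samples. That simulation cannot give more, because $Cd^{3/2}/\varepsilon^2$ Wigner samples suffice for the test.

Both remarks are justified at the end of Section 4. We do not know whether the logarithm is needed in trace norm, and we do not identify the constant in the exponent $\Theta(\gamma N)$.

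## 4. Proof

### 4.1. Proof of the Theorems

***Proof of Theorem 1.*** Imagine the schedule of Section 3.2 run with unlimited pulses. At each phase, the number of alarms minus the number of quiet blocks is a simple random walk, stopped at $-1$.

Under $H_0$ its drift is at most $-24/25$ by Proposition 2, so its expected duration is at most $2$. The expected number of pulses is then at most

$$C\sum_{j\le j^*}2^j\Big(1+\frac{\bar v}{\nu_j}+\nu_j^{-1/2}\Big)\le Ce^{C\gamma N}\Big(b(\tau)\frac{d^{3/4}\log d}{\varepsilon^2}+\frac d\varepsilon\Big). \tag{7}$$

Take $n$ at least ten times the right side. By Markov's inequality, the first-type error is at most $1/10$.

Under $H_1$, write $D=D_{\rho-\tau}$. Proposition 1 gives, with a factor $2$ to spare in each inequality,

$$\bar D\ge2\nu_0,\qquad\sup D\le2^{j^*-1}\bar D. \tag{8}$$

The function $D'=2\nu_0D/\bar D$ has mean $2\nu_0$ and satisfies $D'\le\min(D,\nu_{j^*})$. Hence $D'\le\nu_0+\sum_{j\le j^*}\nu_j\mathbb 1(D\ge\nu_j)$. Averaging over a uniform phase gives

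$$\sum_{j\le j^*}2^j\,P[D(\phi)\ge\nu_j]\ge1 .$$

With probability at least $1-e^{-3}$, therefore, some phase drawn for some index $j$ has $D(\phi)\ge\nu_j$. The walk at the first such phase reaches $-1$ with probability at most $1/49$. The risk is at most $1/10+e^{-3}+1/49<1/3$.

This proves the bound for $p=2$. The bound for $p=1$ follows from $\|\rho-\tau\|_1\le\sqrt d\,\|\rho-\tau\|_2$. □

***Proof of Theorem 2.*** Take $w=1/4$ and $s=16\varepsilon|\Lambda|^{-1/p}$. The upper restrictions on $\varepsilon$ ensure $s|\Lambda|\le w$. Let $\tau$ be the truncation of $\tau_w=\rho_0$. For $\theta\in\{-1,1\}^\Lambda$, Proposition 3 gives

$$\|\rho_\theta^N-\tau\|_p\ge2\varepsilon-6e^{-N/2}\ge\varepsilon .$$

Let $n\le c\,e^{\gamma N/32}s^{-2}d^{-1/4}$. Since $\gamma\le1/4$, we have $n\le Cd^2e^{N/128+N/5}$. Truncation therefore changes the $n$-fold product states by at most $3ne^{-N/2}=o(1)$ in trace norm. By Proposition 4, every Gaussian procedure has risk at least $1/2-o(1)>1/3$. Finally, $s^{-2}d^{-1/4}$ is of order $d^{2/p-1/4}/\varepsilon^2$. □

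***Proof of Theorem 3.*** (1) The upper bound follows from Theorem 1. For the lower bound we may assume $n\le N^{3/4}\log N/\varepsilon^2$. Truncation then changes the risk by $o(1)$, as above. Apply Proposition 5 with $w=1/4$ and $\delta=2\varepsilon$.

(2) Constants may now depend on $B,r,L$.

For the upper bound take $N=\lceil C(\log n)^{2/r}\rceil$ with $C$ large, and $\varepsilon=\mathcal C^*\varphi_n$. For $\rho,\tau\in\mathcal C$, put $\Delta=\rho-\tau$ and $\Delta'=\Pi\Delta\Pi$. Then

$$\|\Delta-\Delta'\|_1\le2L\sum_{j+k\ge N}e^{-B(j+k)^{r/2}}\le n^{-2}.$$

By (1), $\sup_\phi|D_\Delta^{1/2}-D_{\Delta'}^{1/2}|\le n^{-2}$, which is $o(\nu_0^{1/2})$. Proposition 1 applied to $\Delta'$ thus gives (8) under $H_1$, thanks to the spare factor $2$. The proof of Theorem 1 applies unchanged. Ten times the right side of (7) is at most $n$ once $\mathcal C^*$ is large.

For the lower bound take $w=n^{-1/4}$ and $N=\lfloor c(\log n)^{2/r}\rfloor$. We check that all states (6) belong to $\mathcal C$. For $a\in\pm\Lambda$,

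$$|\langle\psi_j|a\rangle|^2\le\min\big(1,(N/8)^j/j!\big).$$

Treating $j\le CN$ and $j>CN$ separately gives $|\langle\psi_j|a\rangle|\le e^{CN^{r/2}}e^{-Bj^{r/2}}$. Since $(j+k)^{r/2}\le j^{r/2}+k^{r/2}$, we obtain for $(j,k)\ne(0,0)$

$$|(\rho_\theta)_{j,k}|\le2w\,e^{2CN^{r/2}}e^{-B(j+k)^{r/2}}\le e^{-B(j+k)^{r/2}},$$

provided $c$ is small and $n$ is large. The remaining entry is at most $1\le L$.

Apply Proposition 5 with $\delta=\mathcal C_*\varphi_n$, which is at most $w/N$ for large $n$. Its lower bound on the budget exceeds $n$ when $\mathcal C_*$ is small. □

### 4.2. Proof of the Propositions

***Proof of Proposition 1.*** Write $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_j\in\mathbb R^2$. In polar coordinates,

$$\bar D_\Delta=\pi^{-m}(2\pi N)^{-m/2}\int|\widetilde W_\Delta(\xi)|^2e^{-2\gamma|\xi|^2-|\xi|^2/(2N)}\prod_j|\xi_j|^{-1}d\xi. \tag{9}$$

Up to sign, multiplying $\widetilde W_\Delta$ by a coordinate of $\xi$ amounts to taking the commutator of $\Delta$ with a quadrature. Since $\Pi(\mathbf Q_j^2+\mathbf P_j^2)\Pi\le2N$, we have $\|[\mathbf R_l,\Delta]\|_2^2\le8N\|\Delta\|_2^2$. By (1),

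$$\int|\xi|^2|\widetilde W_\Delta|^2\le16mN\int|\widetilde W_\Delta|^2 .$$

At least half of $\int|\widetilde W_\Delta|^2$ therefore lies in the ball $|\xi|^2\le32mN$. Restricting (9) to this ball gives the first inequality.

A change of phase multiplies the Fock entry $\Delta_{j,k}$ by $e^{\pm i(j-k)\cdot\phi}$. So $D_\Delta$ is a non-negative trigonometric polynomial, $\pi$-periodic and of degree less than $2N$ in each variable. It has at most $(4N)^m$ coefficients, each bounded in modulus by $\bar D_\Delta$. This gives the second inequality.

Plancherel's formula and $g_N\le Cd^{-1/2}$ give $v(\phi)\le Cd^{-1/4}\|p_\tau(\cdot|\phi)\|_{\mathbb L_2}$. Also

$$b(\tau)^2\le C\int|\widetilde W_\tau(\xi)|^2\prod_j|\xi_j|^{-1}d\xi .$$

Split the integral according to $S=\{j:|\xi_j|\le1\}$. For fixed $\xi_S$, the function $\widetilde W_\tau$ of the other variables is the transform of the partial trace $\mathrm{Tr}_S(\tau e^{i\xi_S\cdot\mathbf R_S})$. That operator has trace norm at most $1$, so by (1) the squared $\mathbb L_2$-norm of its transform is at most $(2\pi)^m$. As $|\xi_j|^{-1}$ is integrable on the unit disc, $b(\tau)\le C$.

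Finally, Mehler's formula gives $\sum_kz^k\psi_k(x)^2\le(\pi(1-z^2))^{-1/2}$ for $0<z<1$. With $z=1-1/N$ we get $\sum_{k<N}\psi_k^2\le C\sqrt N$. Hence $p_{\Pi/d}\le Cd^{-1/2}$ and $b(\Pi/d)\le Cd^{-1/4}$. □

***Proof of Proposition 2.*** Let $\mathcal V$ be the covariance operator of $e_Y$. It lies between $0$ and the second moment operator. With $Y'$ an independent copy of $Y$, (5) gives

$$\|\mathcal V\|_2^2\le E\langle e_Y,e_{Y'}\rangle^2\le E\langle e_Y,e_{Y'}\rangle=\|\mu_\rho\|^2 .$$

Write $D=D_{\rho-\tau}(\phi)$. The Hoeffding decomposition yields

$$\mathrm{Var}\,M_\ell=\frac4\ell\langle\mu_\rho-\mu_\tau,\mathcal V(\mu_\rho-\mu_\tau)\rangle+\frac{2\|\mathcal V\|_2^2}{\ell(\ell-1)}\le\frac{4D\|\mu_\rho\|}\ell+\frac{4\|\mu_\rho\|^2}{\ell^2}.$$

We have $\|\mu_\rho\|\le v(\phi)+\sqrt D$. In both cases of the statement this gives $\|\mu_\rho\|/\ell\le\max(D,\nu)/1000$. So the variance is at most $\max(D,\nu)^2/200$, and Chebyshev's inequality concludes. □

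***Proof of Proposition 3.*** In $\rho_\theta$, the terms involving $|a\rangle$ and $|-a\rangle$ have diagonal coefficients $w/(2|\Lambda|)$ and off-diagonal coefficients of modulus at most $s/2$. They form a positive operator. The coefficient of $|0\rangle\langle0|$ is positive and $\mathrm{Tr}\,V_a=0$. Thus $\rho_\theta$ is a state.

By the choice of $g$, the Gram matrix of $(|a\rangle)_{a\in\pm\Lambda}$ is at least $I/2$. Hence $\frac12\sum_a\theta_a(|a\rangle\langle-a|+|-a\rangle\langle a|)$ has $2|\theta|$ singular values of size at least $1/4$. The operator $\sum_a\theta_aV_a$ differs from it by rank at most one, so it has at least $|\theta|$ such singular values. The norm bounds follow.

Since $\rho_\theta+\rho_{-\theta}=2\tau_w$,

$$\mathrm{Tr}(\rho_\theta(1-\Pi))\le2P[\mathrm{Poisson}(N/8)\ge N]\le2(e/8)^N\le2e^{-N}.$$

The gentle measurement lemma [22] states that $\|\rho-\Pi\rho\Pi/\mathrm{Tr}(\Pi\rho)\|_1\le2\sqrt{\mathrm{Tr}(\rho(1-\Pi))}$ for every state $\rho$. This gives the last claim. □

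**A latent variable description.** The remaining proofs use the following representation. By (4) and (6), $W_{\rho_\theta}$ is a mixture of probability densities:

- with probability $1-w$, the pulse is *central* and has density $W_0(1+s\sum_a\theta_ah_a)$;
- otherwise it has one of $2|\Lambda|$ translates of $W_0$ as density.

Note that $|s\sum_a\theta_ah_a|\le2s|\Lambda|\le1/2$.

We reveal the mixture component of each pulse when it is measured. This can only help the statistician, and the law of these labels does not depend on $\theta$. After subtracting the known translations, (3) says that a batch of $k$ pulses yields

$$Y=A\big(\sqrt\eta Z+\sqrt{1-\eta}\,Z^\circ\big)+\zeta_\Gamma .$$

Here $Z=(Z_1,\dots,Z_k)$, $Z^\circ\sim\mathcal N(0,I/2)$ and $\zeta_\Gamma\sim\mathcal N(0,\Gamma)$ are independent. Under $\tau_w$, for which we write $P_0$ and $E_0$, the vector $Z$ is $\mathcal N(0,I/2)$.

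A *word* is an element $\mathbf a=(a_1,\dots,a_k)$ of $(\Lambda\cup\{0\})^k$. Its support is $\{i:a_i\neq0\}$, and $|\mathbf a|$ is the size of the support. Put

$$h_{\mathbf a}(Z)=\prod_{a_i\ne0}h_{a_i}(Z_i),\qquad H_{\mathbf a}=E_0[h_{\mathbf a}(Z)\mid Y].$$

The likelihood ratio of the batch, under $\rho_\theta$ relative to $\tau_w$, is

$$\sum_{\mathbf a}s^{|\mathbf a|}H_{\mathbf a}\prod_{a_i\ne0}\theta_{a_i}, \tag{10}$$

where the sum runs over words supported on the central pulses.

Let $\Sigma/2$ be the conditional covariance of $Z$ given $Y$ under $P_0$, and write $\|x\|_\Sigma^2=x^\top\Sigma x$. Three lemmas describe a single batch.

**Lemma 1.** *We have $(1-\eta)I\le\Sigma\le I$, and $\|x\|_\Sigma^2+\|Jx\|_\Sigma^2\ge|x|^2$ for all $x$.*

*Proof.* Discard the components of $Y$ that vanish identically, and change coordinates linearly so that $AA^\top+2\Gamma=I$. Then $\Sigma=I-\eta A^\top A$ and $A^\top A\le I$, which gives the first claim.

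The matrix $\mathcal P=(I+iJ)/2$ is an orthogonal projection. By (3), $2A\mathcal PA^\top\le I$, so $A\mathcal P$ has squared operator norm at most $1/2$. Applying this to $x+iJx$, which is fixed by $\mathcal P$, gives $|Ax|^2+|AJx|^2\le|x|^2$. The second claim follows. □

For $\sigma\in\{-1,1\}^k$ write $\sigma\mathbf a=(\sigma_ia_i)_{i\le k}\in\mathbb R^{2mk}$. With $E_\sigma$ the uniform average, put

$$\omega(\mathbf a)=E_\sigma\exp\big(-\|\sigma\mathbf a\|_\Sigma^2/4\big).$$

The next bound holds uniformly in the size of the batch.

**Lemma 2.** *There is a constant $C_0$ such that, with $\alpha=2C_0e^{-\gamma N/32}$, all real coefficients $x_{\mathbf a}$ satisfy*

$$E_0\Big(\sum_{\mathbf a}x_{\mathbf a}H_{\mathbf a}\Big)^2\le\sum_{\mathbf a}x_{\mathbf a}^2\,\alpha^{|\mathbf a|}\omega(\mathbf a).$$

*Proof.* Let $Z'$ be a conditionally independent copy of $Z$ given $Y$. The pair $(Z,Z')$ is Gaussian with cross-covariance $(I-\Sigma)/2$, and

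$$G_{\mathbf{ab}}:=E_0[H_{\mathbf a}H_{\mathbf b}]=E_0[h_{\mathbf a}(Z)h_{\mathbf b}(Z')].$$

Let $u\in\mathbb R^{2mk}$ and $(y_1,\dots,y_k)=(I-\Sigma)u$. The Gaussian characteristic function gives

$$E_0[e^{2iu\cdot Z}h_{\mathbf b}(Z')]=e^{-|u|^2}\prod_{b_j\ne0}f_{b_j}(y_j),\qquad f_b(y)=e^{-|b|^2}\big(\cosh(2b\cdot y)-1\big)\ge0. \tag{11}$$

Put $f=\sum_{b\in\Lambda}f_b$. Since $e^{-|b|^2\pm2b\cdot y}=e^{|y|^2}e^{-|b\mp y|^2}$ and $\Lambda\subset\mathbb Z^{2m}$, we have $f(y)\le Ce^{|y|^2}$. The power series of $\cosh$ gives $f(y)\le|y|^2f(y/|y|)$ for $0<|y|\le1$. Hence $f(y)\le C_0(e^{|y|^2}-1)$ for all $y$, with a constant $C_0$.

Summing (11) over all words, and using $(I-\Sigma)^2\le I-\Sigma$, we get

$$\sum_{\mathbf b}C_0^{-|\mathbf b|}\big|E_0[e^{2iu\cdot Z}h_{\mathbf b}(Z')]\big|=e^{-|u|^2}\prod_{j\le k}\Big(1+\frac{f(y_j)}{C_0}\Big)\le e^{-\|u\|_\Sigma^2}. \tag{12}$$

Now take $u=\sigma\mathbf a$, and let $u_T$ agree with $u$ at the positions in $T$ and vanish elsewhere. Expanding the product that defines $h_{\mathbf a}$ gives

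$$h_{\mathbf a}(Z)=E_\sigma\sum_{T\subset\mathrm{supp}\,\mathbf a}(-1)^{|\mathbf a|-|T|}e^{-|u-u_T|^2}e^{2iu_T\cdot Z}.$$

As $|u-u_T|^2+\|u_T\|_\Sigma^2\ge\|u\|_\Sigma^2/2$, inequality (12) yields

$$\sum_{\mathbf b}C_0^{-|\mathbf b|}|G_{\mathbf{ab}}|\le2^{|\mathbf a|}E_\sigma e^{-\|u\|_\Sigma^2/2}\le\big(2e^{-\gamma N/32}\big)^{|\mathbf a|}\omega(\mathbf a).$$

The last step uses $\|u\|_\Sigma^2\ge(1-\eta)|u|^2\ge2\gamma|\mathbf a|N/16$. To conclude, insert

$$2|x_{\mathbf a}x_{\mathbf b}|\le x_{\mathbf a}^2C_0^{|\mathbf a|-|\mathbf b|}+x_{\mathbf b}^2C_0^{|\mathbf b|-|\mathbf a|}$$

into $\sum_{\mathbf a,\mathbf b}x_{\mathbf a}x_{\mathbf b}G_{\mathbf{ab}}$, and use the symmetry of $G$. □

The next lemma is where the uncertainty relation acts. It reduces the effective number of letters from order $d$ to order $\sqrt d$.

**Lemma 3.** *There is $\kappa=C\sqrt d$ with the following property. Let $U:\mathbb R^{2mq}\to\mathbb R^{2mk}$ be linear, with $UJ=JU$ and $|y|^2\le|Uy|^2\le2|y|^2$ for all $y$. Then, for every $u_0\in\mathbb R^{2mk}$,*

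$$\sum_{y\in\Lambda^q}\exp\big(-\|u_0+Uy\|_\Sigma^2/4\big)\le\kappa^q .$$

*Proof.* For $y\in\Lambda^q$ and $x\in y+[0,1)^{2mq}$, we have $|x|^2\le CqN$ and

$$\|u_0+Ux\|_\Sigma^2\le2\|u_0+Uy\|_\Sigma^2+8mq .$$

These cubes are disjoint. With $\mathsf M=U^\top\Sigma U$, the sum is therefore at most

$$C^q\int\exp\Big(-\frac{\|u_0+Ux\|_\Sigma^2}8-\frac{|x|^2}{8N}\Big)dx\le C^q\det(\mathsf M+I/N)^{-1/2}.$$

Let $\mathcal E$ be spanned by the eigenvectors of $\mathsf M$ with eigenvalue below $1/2$. By Lemma 1, $x^\top\mathsf Mx+(Jx)^\top\mathsf M(Jx)\ge|x|^2$. Hence $\mathcal E\cap J\mathcal E=\{0\}$ and $\dim\mathcal E\le mq$. The determinant is thus at least $(2N)^{-mq}$, which proves the lemma. □

***Proof of Proposition 4.*** Let $\theta$ be uniform on $\{-1,1\}^\Lambda$ and put $\beta=\alpha s^2$. At any stage, expand the likelihood ratio of the data collected so far as

$$\mathcal L(\theta)=\sum_{F\subset\Lambda}\widehat{\mathcal L}(F)\prod_{a\in F}\theta_a .$$

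The likelihood ratio of the mixture over $\theta$ is $\widehat{\mathcal L}(\emptyset)$. Let $\lambda$ be $\beta$ times the number of unused pulses. We claim that

$$\Psi=e^{\kappa\lambda^2/2}\sum_{F\subset\Lambda}\lambda^{|F|}\,\widehat{\mathcal L}(F)^2\qquad(\text{with }0^0=1) \tag{13}$$

is a supermartingale under $P_0$.

Condition on the past, on the choice of the next batch of $k$ pulses and its measurement, and on its labels. Primes denote values after this batch, so $\lambda=\lambda'+k\beta$. Let $o(\mathbf a)\subset\Lambda$ be the set of letters that occur an odd number of times in $\mathbf a$. By (10),

$$\widehat{\mathcal L}'(F)=\sum_{\mathbf a}s^{|\mathbf a|}\,\widehat{\mathcal L}\big(F\triangle o(\mathbf a)\big)H_{\mathbf a}.$$

Apply Lemma 2, extend the sum to all words, and reindex:

$$E_0\sum_F\lambda'^{|F|}\widehat{\mathcal L}'(F)^2\le\sum_F\widehat{\mathcal L}(F)^2\sum_{\mathbf a}\beta^{|\mathbf a|}\omega(\mathbf a)\,\lambda'^{|F\triangle o(\mathbf a)|}. \tag{14}$$

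Fix $F$. We assign a *pattern* to each word as follows.

- For each of the $j$ letters of $o(\mathbf a)\cap F$, choose one occurrence. Record the letter and its position.
- For each of the $l$ letters of $o(\mathbf a)\setminus F$, choose one occurrence. Record only the set of these positions.
- Split the rest of the support into $t$ pairs of positions with equal letters. Record only the set of pairs.

Then $|\mathbf a|=j+l+2t$ and $|F\triangle o(\mathbf a)|=|F|-j+l$. The number of patterns with given $(j,l,t)$ is at most

$$\binom{|F|}jk^j\cdot\frac{k^l}{l!}\cdot\frac{k^{2t}}{2^t\,t!}.$$

Given its pattern, a word is determined by its unrecorded letters $y\in\Lambda^{l+t}$. For fixed $\sigma$ we can write $\sigma\mathbf a=u_0+Uy$, where $U$ copies each letter, with signs, into its one or two positions. This map satisfies the assumptions of Lemma 3. So the sum of $\omega(\mathbf a)$ over the words with a given pattern is at most $\kappa^{l+t}$.

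The inner sum in (14) is therefore at most

$$\sum_{j,l,t}\binom{|F|}j(k\beta)^j\lambda'^{|F|-j}\,\frac{(\kappa k\beta\lambda')^l}{l!}\,\frac{(\kappa k^2\beta^2/2)^t}{t!}=\lambda^{|F|}e^{\kappa(\lambda^2-\lambda'^2)/2}.$$

This proves the claim.

Initially $\Psi=e^{\kappa\beta^2n^2/2}$, and always $\Psi\ge\widehat{\mathcal L}(\emptyset)^2$. The assumption on $n$ gives $\kappa\beta^2n^2\le1$ when $c$ is small. The $\chi^2$-divergence of the mixture from $P_0$ is then at most $e^{1/2}-1<1$. Their total variation distance is below $1/2$, so the risk is at least $1/2$. □

***Proof of Proposition 5.*** We may assume $n\le N^{3/4}\log N/\delta^2$. We use alternatives that are visible only on a fraction of the phases, and show that each dyadic value of this fraction needs its own share of the budget.

*Step 1: the alternatives.* Let $K$ be the largest power of two not exceeding $N^{1/4}$. Divide $\mathbb R/\pi\mathbb Z$ into equal arcs $I_1,\dots,I_K$. Let $\Lambda_i$ consist of the points of $\Lambda$ whose argument modulo $\pi$ lies in the middle third of $I_i$. Then $|\Lambda_i|\ge cN/K$.

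Fix $q\in\{1,2,4,\dots,K\}$ and a set $S\subset\{1,\dots,K\}$ of size $q$. Let $\theta$ have independent uniform signs on $\bigcup_{i\in S}\Lambda_i$ and vanish elsewhere. Take $s^2=C\delta^2K/(qN)$. For $C$ large, Proposition 3 gives $\|\rho_\theta-\tau_w\|_2\ge\delta$. Also $s|\Lambda|\le w$ for large $N$. Put

$$\beta=\alpha s^2,\qquad n_q=\frac1{\beta\sqrt\kappa}=\frac qK\,n_* .$$

Here $n_*$ does not depend on $q$ and is of order $N^{3/4}/\delta^2$. In particular $n_q\ge1$.

*Step 2: separating the arcs.* At the phase $\phi$, let $a_\parallel$ and $a_\perp$ be the coordinates of $a$ along and across $(\cos\phi,\sin\phi)$. Then

$$H_a=e^{-a_\perp^2}\cos(2a_\parallel Y)-e^{-|a|^2}.$$

If $a\in\Lambda_i$ and $\phi\notin I_i$, this gives $|H_a|\le2e^{-c\sqrt N}$. Delete all such terms from (10). Each factor still has mean one under $P_0$ and lies in $[1/2,3/2]$. By the chain rule, the Kullback–Leibler divergence between the original and modified laws of the data is at most $Cns^2N^2e^{-c\sqrt N}=o(1)$. We work with the modified laws from now on.

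Let $T_i$ be the number of pulses measured with a phase in $I_i$. Let $\mathcal L_{i,t}(\theta)$ be the product of the likelihood factors of the first $t$ of them, as a function of the signs on $\Lambda_i$. Let $\bar{\mathcal L}_{i,t}=E_\theta\mathcal L_{i,t}$ be its average over these signs. The mixture $P_S$ over $\theta$ has density $\prod_{i\in S}\bar{\mathcal L}_{i,T_i}$ with respect to $P_0$.

*Step 3: one arc.* Let $U_i$ be the first $t\le T_i$ for which

$$t\ge n_q,\qquad\text{or}\qquad\bar{\mathcal L}_{i,t}<1/2,\qquad\text{or}\qquad E_\theta\mathcal L_{i,t}^2>Ne^{\beta\kappa t}.$$

Put $U_i=T_i$ if there is no such $t$.

For $t<U_i$, let $\bar\theta$ be the mean of the posterior on $\{-1,1\}^{\Lambda_i}$, which has density $\mathcal L_{i,t}/\bar{\mathcal L}_{i,t}$. Pinsker's inequality in each coordinate and superadditivity of relative entropy bound $|\bar\theta|^2$ by twice the relative entropy of this posterior. By Jensen's inequality,

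$$|\bar\theta|^2\le2\log\big(E_\theta\mathcal L_{i,t}^2/\bar{\mathcal L}_{i,t}^2\big)\le2(\beta\kappa t+\log4N).$$

The next pulse in $I_i$ multiplies $\bar{\mathcal L}_{i,t}$ by $1+X$. Here $X=s\sum_{a\in\Lambda_i}\bar\theta_aH_a$ if the pulse is central, and $X=0$ otherwise. Conditionally on the past, $X$ is centred and $|X|\le1/2$. By Lemma 2 its variance is at most $\beta|\bar\theta|^2$. Using $-\log(1+X)\le-X+X^2$ and $U_i\le\min(T_i,2n_q)$, we obtain

$$\mathcal K_i:=E_0[-\log\bar{\mathcal L}_{i,U_i}]\le CR_i,\qquad R_i:=E_0\big[\min(1,T_i^2/n_q^2)+\beta T_i\log N\big].$$

We now bound the probabilities of the three reasons for stopping.

- The first has probability at most $P_0[T_i\ge n_q]\le R_i$.
- The second has probability at most $6\mathcal K_i$. Indeed $E_0\bar{\mathcal L}_{i,U_i}=1$, and $x-1-\log x$ is non-negative and exceeds $1/6$ for $x<1/2$.
- The third has probability at most $1/N$. By Lemmas 2 and 3, each likelihood factor has conditional second moment at most $1+\beta\kappa$. So $e^{-\beta\kappa t}E_\theta\mathcal L_{i,t}^2$ is a non-negative supermartingale starting at $1$, and the maximal inequality applies.

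Hence $P_0[U_i<T_i]\le CR_i+1/N$.

*Step 4: summing over scales.* Let $P'$ have density $\prod_{i\in S}\bar{\mathcal L}_{i,U_i}$ with respect to $P_0$. This is a probability law, because the factors are stopped martingales and only one of them moves at a time. It satisfies $\mathrm{KL}(P_0\|P')=\sum_{i\in S}\mathcal K_i$, and it agrees with $P_S$ on the event that $U_i=T_i$ for all $i\in S$. By Pinsker's inequality,

$$P_0[\Omega_n=1]+P_S[\Omega_n=0]\ge1-C\sum_{i\in S}R_i-\frac KN-\Big(C\sum_{i\in S}R_i\Big)^{1/2}.$$

The left side is at most $2/5+o(1)$. Thus $\sum_{i\in S}R_i\ge c$ for every $S$ of size $q$. Average over $S$, using $q/K=n_q/n_*$ and $\sum_iT_i\le n$:

$$\sum_{i\le K}E_0\min\Big(n_q,\frac{T_i^2}{n_q}\Big)+\frac{n\log N}{\sqrt\kappa}\ge c\,n_* .$$

The law $P_0$ does not depend on $q$. Since the $n_q$ are dyadic, $\sum_q\min(n_q,T^2/n_q)\le4T$ for every $T\ge0$. Summing over the $1+\log_2K$ values of $q$ gives

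$$4n+CnN^{-1/4}\log^2N\ge c\,n_*\log N,$$

which proves the proposition. □

***Proof of Remark 1.*** At the phase $\phi$ we have $\omega(a)=e^{-a_\perp^2/4}$. Its average over a uniform phase is at most $CN^{-1/2}$. Average the conclusion of Lemma 2 over the phase before using it in (14). The proof of Proposition 4, with $k=1$, then holds with $\beta$ replaced by $C\beta N^{-1/2}$, $\omega$ by $1$ and $\kappa$ by $|\Lambda|\le CN$. The risk is thus at least $1/2$ for $n\le cs^{-2}$.

The first claim follows as in Theorem 2. For the second, take $w$ and $N$ as in the lower bound of Theorem 3(2), and $s^2=c/n$. Proposition 3 gives a squared separation of at least $cN/n$. □

***Proof of Remark 2.*** Any adaptive scheme of Gaussian operations, applied to states with non-negative Wigner functions, can be simulated from one Wigner sample per pulse [18]. Observing $Z$ itself corresponds to $\Sigma=0$. Lemma 2 then holds with $\alpha=2C_0$, and Lemma 3 holds trivially with $\kappa=|\Lambda|$. The proofs of Proposition 4 and Theorem 2 give the lower bound $cs^{-2}d^{-1/2}$, which is of order $d^{3/2}/\varepsilon^2$.

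Conversely, suppose that $\rho,\tau\in\mathcal S_N$ have non-negative Wigner functions, and that we can sample from $W_\rho$. Build the statistic of Section 3.1 on $\mathbb R^{2m}$, with $g_N$ the density of $\mathcal N(0,NI_{2m})$ and $\eta=1$. By (1), $v\le Cd^{-1/2}$. The concentration of $\widetilde W_{\rho-\tau}$ shown in Proposition 1 gives $D\ge c\|\rho-\tau\|_2^2/d\ge c\varepsilon^2/d^2$ when $\|\rho-\tau\|_1\ge\varepsilon$. By the proof of Proposition 2, one block of $Cd^{3/2}/\varepsilon^2$ samples suffices. □
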